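# An Alternating Linearization Method with Optimal Numbers of Proximal Steps and Inexact Oracle Calls for Lipschitz Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $f+h$, where $f$ is convex, $M$-Lipschitz and given by an oracle with on-demand accuracy, and $h$ is closed, convex and accessed through proximal steps. The oracle answers only within distance $\rho\ge0$ of $\operatorname{dom}h$. For $\rho=0$, Tang, Li, Dong and He proved the asymptotic convergence of an alternating linearization bundle method. We determine the complexity of the problem under the following assumptions, whose constants are known: $\operatorname{dom}h$ contains the ball of radius $r\ge0$ about the starting point, a minimizer lies within distance $R$ of that point, and the oracle has an irreducible error $\sigma\le\varepsilon$. Put $K=MR/\varepsilon\ge1$ and $\omega=r/R+M\rho/\varepsilon$. Our method finds a $(\sigma+\varepsilon)$-optimal point with $O(K^2)$ oracle calls and
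$$O\Big(\min\Big\{K^2,\ K+\frac K{\sqrt\omega}+\Big(\frac{K\sigma}{\varepsilon\omega}\Big)^2\Big\}\Big)$$
proximal steps. For $r\le R/4$, $K\ge640$ and large dimension, both counts are optimal up to absolute constants among all randomized black-box methods.

**Keywords:** nonsmooth convex optimization; alternating linearization; on-demand accuracy; proximal complexity; lower bounds

## 1. Introduction

The subject of this paper is the problem
$$F_*:=\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$
where $h$ is closed, proper and convex, and the convex function $f$ is known through an inexact first-order oracle. Often this oracle cannot be used outside $\operatorname{dom}h$.

**Example 1** (Two-stage stochastic programming). Let $h$ be the indicator of the first-stage feasible set and $f$ the expected cost. Relatively complete recourse guarantees that the second-stage problems are feasible only for $x\in\operatorname{dom}h$.

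**Example 2** (Lagrangian duality). Let $f(x)=\max_{u\in U}\{\phi_0(u)+\sum_ix_i\phi_i(u)\}$, with $U$ compact and convex and each $\phi_i$ continuous and concave. Let $h$ impose $x\ge0$, possibly with further constraints. Evaluating $f$ is a convex program on $\operatorname{dom}h$, but need not be one elsewhere.

Tang et al. [1] extended Kiwiel's alternating linearization bundle method [2] to the on-demand accuracy oracles of de Oliveira and Sagastizábal [3]. Their Theorems 1 and 2 prove convergence up to the oracle error, without a rate. Their method calls the oracle only in $\operatorname{dom}h$ and computes a proximal point of $h$ for every new trial point. Existing complexity results leave three gaps in this setting.

- Several bundle methods attain the optimal order $\varepsilon^{-2}$ of oracle calls [4–6], and faster rates under additional regularity [7]. They assume exact data. When $h$ is present, they solve a subproblem involving $h$ at each iteration, so the general bound on these subproblems is also $O(\varepsilon^{-2})$.
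- Gradient sliding [8,9] separates the costs of two oracles. Thekumparampil et al. [10], the closest earlier work, used it to obtain $O(\varepsilon^{-1})$ projections and $O(\varepsilon^{-2})$ subgradients when $h$ is an indicator. Their method needs subgradients at infeasible points.
- Accelerated methods accumulate oracle errors [11]. With $O(\varepsilon^{-1})$ accelerated steps, the usual analysis requires errors of order $\varepsilon^2$.

We address all three. With $K$ and $\omega$ as in the abstract, define
$$\mathcal P:=\min\Big\{K^2,\ K+\frac K{\sqrt\omega}+\Big(\frac{K\sigma}{\varepsilon\omega}\Big)^2\Big\},\tag{2}$$
and $\mathcal P:=K^2$ if $\omega=0$. Theorem 1 achieves $O(\mathcal P)$ proximal steps together with $O(K^2)$ oracle calls. Theorem 2 gives matching lower bounds. Table 1 lists special cases.

**Table 1.** Optimal order of the number of proximal steps ($\sigma\le\varepsilon$, $r\le R/4$, $K\ge640$, large dimension).

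| Oracle domain | Further conditions | Proximal steps |
|---|---|---|
| $\rho=0$ | $r=0$ | $K^2$ |
| $\rho=0$ | $r>0$, $\sigma=0$ | $K\min\{K,\sqrt{R/r}\}$ |
| $\rho=0$ | $r/R$ a positive constant | $K+(K\sigma/\varepsilon)^2$ |
| $\rho=0$ | $\sigma\ge\varepsilon r/R$ | $K^2$ |
| $\rho\ge\varepsilon/M$ | $\sigma=0$ | $K$ |

The order in the last row is known for unrestricted oracles [10,13], and the lower bound $K^2$ on oracle calls is classical [12]. To our knowledge, the sharp dependence on $r$, $\rho$ and $\sigma$ is new. Our algorithm differs from that of [1], and unlike [1] we assume known bounds $M$ and $R$.

Several ingredients are borrowed. The penalized splitting of the variable comes from [10], the form of the acceleration from [14], and the contraction toward an interior point from [15]. Acceleration with minimization over small balls was studied in [16]. The lower bound combines the randomly rotated chains of [13] with the classical maximum of slightly shifted functions [12,16].

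Section 2 describes the model, and Section 3 presents the method. Sections 4 and 5 prove the upper and lower bounds. We write $B(x,a)$ for a closed Euclidean ball and $(a)_+=\max\{a,0\}$. All constants hidden in $O(\cdot)$ are absolute.

## 2. Preliminaries

Let $C:=\operatorname{dom}h$ and $D:=C+B(0,\rho)$, where $0\le\rho<\infty$. We set $F=+\infty$ outside $C$.

**Assumption 1.**

(a) The function $f$ is convex and $M$-Lipschitz on $D$.

(b) $B(x^0,r)\subseteq C$ for a given point $x^0$ and some $r\ge0$.

(c) $F$ has a minimizer $x^*\in B(x^0,R)$.

The oracle receives $x\in D$, a target $\gamma_x\in\mathbb R\cup\{+\infty\}$ and an error bound $\varepsilon_x\ge0$. It returns $f_x$ and $g_x$ such that
$$\begin{cases}f_x+\langle g_x,\cdot-x\rangle\le f\ \text{ on }D,\qquad \|g_x\|\le M,\\ f(x)-f_x\le\varepsilon_x+\sigma\quad\text{whenever } f_x\le\gamma_x.\end{cases}\tag{3}$$
The affine function in (3) is called a *cut*. In [1] the target is compared with $f_x+h(x)$, which amounts to a shift by $h(x)$. The five oracle types of [1] appear as follows.

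- The exact, partially inexact, asymptotically exact and partially asymptotically exact oracles have $\sigma=0$.
- For the inexact oracle, $\sigma$ bounds its fixed error.

As at the initial point in [1], the target $+\infty$ is permitted for every type. Larger targets and smaller error bounds than those we prescribe do no harm.

A *proximal step* computes $z^+=\arg\min\{\ell+h+\frac1{2t}\|\cdot-z\|^2\}$ and $h(z^+)$, for given $z\in\mathbb R^n$, $t>0$ and affine $\ell$. By strong convexity, every $x\in C$ satisfies
$$t\big[(\ell+h)(z^+)-(\ell+h)(x)\big]\le\tfrac12\big(\|z-x\|^2-\|z^+-x\|^2-\|z^+-z\|^2\big).\tag{4}$$

The following estimate is standard; compare [17].

**Lemma 1.** *Let Assumption 1(a) hold, and let $x^0\in C$, $\sigma\ge0$ and $\Delta>0$. Then $T=\lceil16(MR/\Delta)^2\rceil$ oracle calls in $C$ and $T$ proximal steps give a point $\hat x$ with $F(\hat x)\le F(x)+\sigma+\Delta$ for all $x\in C\cap B(x^0,R)$.*

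**Proof.** Start at $z=x^0$ and put $t=R/(2M\sqrt T)$. At each iteration, obtain a cut $\ell$ at $z$ with target $+\infty$ and error bound $\Delta/2$, and take the proximal step. Then
$$f(z^+)\le\ell(z^+)+2M\|z^+-z\|+\sigma+\Delta/2.$$
Combine this with (4) and sum. The average $\hat x$ of the points $z^+$ satisfies
$$F(\hat x)-F(x)\le\frac{R^2}{2tT}+2tM^2+\sigma+\frac\Delta2\le\sigma+\Delta.\qquad\square$$

## 3. The Trust-Region Alternating Linearization Method

In this section $\rho>0$. The case $\rho=0<r$ is reduced to this one in Section 4. Lemmas 2–5 use only Assumption 1(a), the inclusion $x^0\in C$, and a number $\Delta>0$ and a point $x^\circ$ satisfying
$$x^\circ\in C\cap B(x^0,R),\qquad F^\circ:=F(x^\circ)\le\inf F+\Delta,\qquad\sigma\le2\Delta.\tag{5}$$

One run of the method reduces the error from $\sigma+2\Delta$ to $\sigma+\Delta$. Put
$$\kappa:=\frac{MR}\Delta,\qquad Q:=\max\Big\{16\kappa,\ 16\sqrt{\frac{\kappa R}\rho},\ \Big(\frac{64R\sigma}{\rho\Delta}\Big)^2\Big\}.\tag{6}$$
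If $Q\ge\kappa^2$, Lemma 1 will be used instead, so assume $Q<\kappa^2$. The remaining parameters are
$$L:=\Big\lceil\frac{2R}{\rho\sqrt Q}\Big\rceil,\quad E:=8L-7,\quad \nu:=\frac R{L\sqrt Q},\quad t:=\frac{4R^2}{\Delta E},\quad s:=\frac{64R^2}{\Delta Q^2},\quad\delta:=\frac\Delta{64L}.$$
Substitution, together with $L-1<2R/(\rho\sqrt Q)$ and $L\le E$, gives
$$\nu\le\frac\rho2,\quad sM\le\frac\rho2,\quad sM^2\le\frac\Delta4,\quad 32(L-1)\sigma\le\Delta,\quad\frac{tL}{sQ^2}\le\frac14,\quad\frac{L\nu^2}{sQ}=\delta.\tag{7}$$
We also have $7L\le Q$. Indeed, $16\kappa\le Q<\kappa^2$ implies $Q>256$, and $R/\rho\le Q^2/(256\kappa)$ implies $L\le1+Q/128$.

The *$f$-subproblem* approximately minimizes $f-\langle p,\cdot\rangle$ over a ball $B(w,\nu)\subseteq D$, where the linear term takes the place of $h$. It requires no proximal steps. Set
$$T:=\lceil(4M\nu/\delta)^2\rceil=\lceil(256\kappa)^2/Q\rceil,\qquad\theta:=2\nu/(M\sqrt T),$$
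and let $y^1$ maximize $\langle p,\cdot\rangle$ on $B(w,\nu)$. For $l=1,\dots,T$, call the oracle at $y^l$ with error bound $\delta/2$ and target
$$\langle p,y^l\rangle+\min_{j<l}\{f_{y^j}-\langle p,y^j\rangle\},$$
where the empty minimum is $+\infty$. Let $y^{l+1}$ be the projection of $y^l-\theta(g_{y^l}-p)$ onto $B(w,\nu)$. Return the average $\bar f$ of the $T$ cuts and a point $y\in\{y^1,\dots,y^T\}$ with the smallest value of $f_y-\langle p,y\rangle$.

**Lemma 2.** *Let $g$ be the gradient of $\bar f$. Then $\bar f\le f$ on $D$, and*
$$f(y)\le\bar f(w)+\langle p,y-w\rangle-\nu\|g-p\|+\delta+\sigma.\tag{8}$$

**Proof.** The first claim follows from (3). For $v\in B(w,\nu)$, the projection inequality and $\|g_{y^l}\|\le M$ give
$$\langle g_{y^l},y^l-v\rangle-\langle p,y^{l+1}-v\rangle\le\frac{\|y^l-v\|^2-\|y^{l+1}-v\|^2}{2\theta}+\frac{\theta M^2}2.$$
Since $\langle p,y^{T+1}\rangle\le\langle p,y^1\rangle$, summation yields
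$$\frac1T\sum_{l=1}^T\big(f_{y^l}-\langle p,y^l\rangle\big)-\big(\bar f(v)-\langle p,v\rangle\big)\le\frac{2M\nu}{\sqrt T}\le\frac\delta2.$$
The average on the left is at least $f_y-\langle p,y\rangle$. The call at $y$ reached its target, so $f(y)\le f_y+\delta/2+\sigma$. Minimizing $\bar f(v)-\langle p,v\rangle$ over $B(w,\nu)$ proves (8). $\square$

---

**Algorithm 1** Trust-region alternating linearization

**Step 0** (Initialization). Given $\hat x\in C$, set $\hat y:=\hat x$, $z:=x^0$ and $i:=L$.

**Step 1** (Start cycle $i$). Set $\alpha:=1/i$, $p:=(1-\alpha)(\hat x-\hat y)/s$ and $\Lambda:=0$.

**Step 2** ($f$-subproblem). Set $w:=(1-\alpha)\hat y+\alpha z$. Compute $y$, $\bar f$ and $g$ as above, and put $d:=\|g-p\|$.

**Step 3** (Weight). Reading the middle term as $+\infty$ if $d=0$, set
$$\lambda:=\min\Big\{\frac LQ,\ \frac{i\nu}{2td},\ 1-\Lambda\Big\}.$$

**Step 4** ($h$-subproblem). Set
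$$z^+:=\arg\min\Big\{\bar f+h+\frac1{2\lambda t}\|\cdot-z\|^2\Big\},\qquad x:=(1-\alpha)\hat x+\alpha z^+.$$

**Step 5** (Update the linear term). Set $e:=\alpha(z^+-z)+w-y$ and $p^+:=p+\lambda e/s$. Replace $(z,p,\Lambda)$ by $(z^+,p^+,\Lambda+\lambda)$. If $\Lambda<1$, go to Step 2.

**Step 6** (End the cycle). Form $x':=\sum\lambda x$ and $y':=\sum\lambda y$ over the iterations of this cycle. Set $\hat x:=x'$, and let $\hat y$ be the projection of $y'$ onto $B(x',sM)$. If $i=E$, return $\hat x$. Otherwise increase $i$ by one and go to Step 1.

---

**Remark 1.** The centers $\hat x$ and $\hat y$ move only between cycles. Consequently, the oracle error accumulates once per cycle, although a cycle may contain many proximal steps.

Call an iteration *short* if $\lambda=i\nu/(2td)$. For $x\in C$ and $y\in D$, put
$$G(x,y):=f(y)+h(x)-F^\circ,\qquad V(x,y):=G(x,y)+\frac{\|x-y\|^2}{2s}.$$

**Lemma 3.** *(i) Every ball used in Step 2 lies in $D$.*

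*(ii) We have $F(x)-F^\circ\le V(x,y)+\Delta/8$. Moreover, $V(\hat x,\hat y)\le V(x',y')$ after Step 6.*

*(iii) Each iteration of cycle $i$ satisfies*
$$\begin{aligned}&\lambda ti\,G(x,y)+\frac{tis}2\big(\|p^+\|^2-\|p\|^2\big)+\frac12\big(\|z^+-x^\circ\|^2-\|z-x^\circ\|^2\big)\\&\qquad\le\lambda t(i-1)G(\hat x,\hat y)+\lambda ti(\sigma+2\delta)-\frac{\lambda ti\nu d}2.\end{aligned}\tag{9}$$
*At a short iteration, $\lambda ti\nu d/2\ge R^2/(4Q)$.*

**Proof.** (i) We always have $\hat x,z\in C$ and $\|\hat x-\hat y\|\le sM$. Hence $w$ is within $\rho/2$ of the point $(1-\alpha)\hat x+\alpha z\in C$. Since $\nu\le\rho/2$, the claim follows.

(ii) The first inequality follows from $Ma-a^2/(2s)\le sM^2/2\le\Delta/8$ with $a=\|x-y\|$. For the second, suppose $a=\|x'-y'\|>sM$. The projection increases $f$ by at most $M(a-sM)$. It decreases the quadratic term by $(a^2-s^2M^2)/(2s)\ge M(a-sM)$.

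(iii) Let $u=z^+-z$. Then $w=(1-\alpha)\hat y+\alpha z^+-\alpha u$ and $y-w=\alpha u-e$. From (8), $\bar f\le f$ and the convexity of $h$,
$$G(x,y)\le(1-\alpha)G(\hat x,\hat y)+\alpha\big[(\bar f+h)(z^+)-F^\circ\big]-\langle p,e\rangle+\alpha d\|u\|-\nu d+\delta+\sigma.$$
Multiply by $\lambda ti$ and estimate three of the terms. First, (4) gives
$$\lambda t\big[(\bar f+h)(z^+)-F^\circ\big]\le\tfrac12\big(\|z-x^\circ\|^2-\|z^+-x^\circ\|^2-\|u\|^2\big).$$
Second, Step 5 gives
$$-\lambda ti\langle p,e\rangle=\frac{tis}2\big(\|p\|^2-\|p^+\|^2\big)+\frac{ti\lambda^2}{2s}\|e\|^2.$$
Here $\|e\|^2\le2\|u\|^2/i^2+2\nu^2$, $\lambda\le L/Q$ and $i\ge L$. By (7), the last term is at most $\|u\|^2/4+\lambda ti\delta$. Third, Step 3 gives
$$\lambda td\|u\|\le\|u\|^2/4+(\lambda td)^2\le\|u\|^2/4+\lambda ti\nu d/2.$$
The terms in $\|u\|^2$ cancel, which proves (9). At a short iteration, $\lambda ti\nu d/2=i^2\nu^2/4\ge R^2/(4Q)$. $\square$

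## 4. Global Convergence and Complexity

We first analyze one cycle and then one run. Let $\Psi_i$ be the value of
$$ti\,V(\hat x,\hat y)+\tfrac12\|z-x^\circ\|^2$$
after cycle $i$. Define $\Psi_{L-1}$ by the same formula, with $i=L-1$ and the initial points.

**Lemma 4.** *Every cycle is finite. If cycle $i$ has $n_i$ short iterations, then*
$$\Psi_i+\frac{n_iR^2}{4Q}\le\Psi_{i-1}+ti(\sigma+2\delta).$$

**Proof.** Let $p_0$ be the value of $p$ in Step 1, so that $\|p_0\|\le M$. Every iteration of the cycle satisfies $x-y=sp_0+e$. After any number of iterations, therefore,
$$\sum\lambda(x-y)=s\big(p-(1-\Lambda)p_0\big).\tag{10}$$
Convexity, Lipschitz continuity and (5) now give
$$\sum\lambda G(x,y)\ge-\Delta-sM(\|p\|+M).$$
Thus $\sum\lambda G(x,y)+s\|p\|^2/2$ is bounded below throughout the cycle. Summing (9) shows that there are finitely many short iterations. Every other iteration has weight $L/Q$ or ends the cycle. Hence the cycle is finite.

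At its end, $\Lambda=1$ and (10) reads $x'-y'=sp$. In addition,
$$\frac{tis}2\|p_0\|^2\le t(i-1)\frac{\|\hat x-\hat y\|^2}{2s}$$
for the centers at the start of the cycle. Sum (9), and apply the convexity of $G$ and Lemma 3(ii). $\square$

**Lemma 5.** *Suppose that (5) holds, that $Q<\kappa^2$, and that the input satisfies $F(\hat x)\le F^\circ+\sigma+2\Delta$. Then the output satisfies $F(\hat x)\le F^\circ+\sigma+\Delta$. The run takes at most $72Q$ proximal steps and $O(\kappa^2)$ oracle calls.*

**Proof.** There are $7L-6$ cycles, and $\Psi_{L-1}\le t(L-1)(\sigma+2\Delta)+R^2/2$. Let $n_{\rm s}$ be the total number of short iterations. Sum Lemma 4 and divide by $tE=4R^2/\Delta$. Using $(L-1)/E\le1/8$ and (7), we obtain
$$\begin{aligned}V(\hat x,\hat y)+\frac{n_{\rm s}\Delta}{16Q}&\le\frac{L-1}E(\sigma+2\Delta)+\frac\Delta8+(7L-6)(\sigma+2\delta)\\&\le\sigma+8(L-1)\sigma+\frac{5\Delta}8\ \le\ \sigma+\frac{7\Delta}8.\end{aligned}$$
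By Lemma 3(ii) and (5),
$$-\Delta\le F(\hat x)-F^\circ\le\sigma+\Delta-\frac{n_{\rm s}\Delta}{16Q}.$$
This proves the accuracy claim. Since $\sigma\le2\Delta$, it also gives $n_{\rm s}\le64Q$.

At most $7L\cdot Q/L=7Q$ iterations have weight $L/Q$, and at most $7L\le Q$ iterations end a cycle. There are thus at most $72Q$ iterations. Each uses one proximal step and $\lceil(256\kappa)^2/Q\rceil=O(\kappa^2/Q)$ oracle calls. $\square$

**Theorem 1.** *Suppose that Assumption 1 and (3) hold with known $M,R,r,\rho,\sigma$. Let $0<\varepsilon\le MR$ and $\sigma\le\varepsilon$. There is a deterministic method that returns $\hat x\in\operatorname{dom}h$ with*
$$F(\hat x)\le F_*+\sigma+\varepsilon$$
*after $O(K^2)$ oracle calls and $O(\mathcal P)$ proximal steps, where $\mathcal P$ is given by (2). All calls are made in $D$. In particular, they are made in $\operatorname{dom}h$ when $\rho=0$.*

**Proof.** If $\omega=0$, apply Lemma 1 with $\Delta=\varepsilon$. Otherwise set $\beta=1/(4K)$ and
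$$S(x):=x^0+(1-\beta)(x-x^0),\qquad\tilde f(x):=f(S(x))+\beta M\|x-x^0\|,\qquad\tilde\rho:=\rho+\beta r.$$
Then $\tilde\rho\ge\varepsilon\omega/(4M)>0$, and
$$S\big(C+B(0,\tilde\rho)\big)\subseteq(1-\beta)C+\beta B(x^0,r)+B(0,\rho)\subseteq D.$$
Hence $\tilde f$ is convex and $M$-Lipschitz on $C+B(0,\tilde\rho)$. One call at $S(x)$, with the target lowered by $\beta M\|x-x^0\|$, provides an oracle (3) for $\tilde f$ with the same $\sigma$. Its cut is the returned cut composed with $S$, plus an exact linearization of the norm term.

On $C$ we have $f\le\tilde f\le f+2\beta M\|\cdot-x^0\|$. Therefore $\tilde F:=\tilde f+h$ satisfies
$$F\le\tilde F,\qquad\tilde F(x^*)\le F_*+\varepsilon/2\le\inf\tilde F+\varepsilon/2.$$
So (5) holds for $\tilde F$ with $x^\circ=x^*$ and each $\Delta_j:=2^{j-1}\varepsilon$, $j\ge0$.

Define $\kappa_j$ and $Q_j$ by (6), using $\Delta_j$ and $\tilde\rho$. Let $j_*$ be the first index with $Q_j\ge\kappa_j^2$. It exists because $Q_j\ge16\kappa_j$. Also $\kappa_{j_*}\ge2$, since $\kappa_0=2K$ and $\kappa_j>16$ for $j<j_*$.

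Apply Lemma 1 to $\tilde F$ with $\Delta_{j_*}$. Then run Algorithm 1 with $\Delta_{j_*-1},\dots,\Delta_0$, using each output as the next input. By Lemma 5, the final point satisfies
$$F(\hat x)\le\tilde F(x^*)+\sigma+\varepsilon/2\le F_*+\sigma+\varepsilon.$$

Level $j$ takes $O(\kappa_j^2)$ calls and $O(\min\{Q_j,\kappa_j^2\})$ proximal steps. Since $\kappa_j=2^{-j}\kappa_0$ and $Q_j\le2^{-j/2}Q_0$, the totals are $O(\kappa_0^2)$ and $O(\min\{Q_0,\kappa_0^2\})$. Finally, $\kappa_0=2K$ and $R/\tilde\rho\le4K/\omega$ give $\min\{Q_0,\kappa_0^2\}=O(\mathcal P)$. $\square$

**Remark 2.** (i) For the four oracle types with $\sigma=0$, Theorem 1 reaches every prescribed accuracy. For the inexact oracle with $\varepsilon<\sigma$, Lemma 1 still gives accuracy $\sigma+\varepsilon$ with $O(K^2)$ operations of each kind. Under Assumption 1, the limiting accuracies in [1] are thus recovered with rates.

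(ii) If $C$ lies in a known affine subspace, the ball in Assumption 1(b) may be taken relative to that subspace. One runs the method there and projects the vectors $g_x$ onto its direction space.

## 5. Lower Complexity Bounds

A *black-box method* knows $n,x^0,M,R,r,\rho,\sigma,\varepsilon$. It learns about $f$ and $h$ only through oracle calls and proximal steps. It may use randomization and arbitrary measurable computations. We also let it attempt a call at any $x\in\mathbb R^n$. Every call reveals $h(x)$ and whether $x\in D$, and a call outside $D$ reveals nothing else. The method *succeeds* if its output satisfies $F(\hat x)\le F_*+\sigma+\varepsilon$.

Assume $r\le R/4$ and $\sigma\le\varepsilon$. Rescaling preserves $K$, $\omega$ and $\sigma/\varepsilon$, so we take $M=1$, $R=2$ and $x^0=0$. Then $K=2/\varepsilon$, $r\le1/2$ and $\omega=r/2+\rho/\varepsilon$.

Choose positive integers $m,q$ and a number $c\in(0,1/40]$ such that
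$$16q\sqrt m\le cK,\qquad\text{and either }\ m=1\ \text{ or }\ 40c\omega\le\frac1m+\frac\sigma\varepsilon.\tag{11}$$
Put
$$J:=mq,\qquad\zeta:=\frac\varepsilon m,\qquad\tau:=\frac\zeta{8\sqrt q},\qquad\xi:=\frac{4\varepsilon\sqrt{2q}}c.$$
Let $a_0,a_1,b_1,\dots,a_J,b_J$ be orthonormal. Divide $\{1,\dots,J\}$ into consecutive blocks $I_1,\dots,I_m$ of size $q$. Define
$$\psi_k(x):=(\langle a_k-b_k,x\rangle-2\tau)_+,\qquad
\varphi_k(x):=\begin{cases}(\xi-\langle a_k,x\rangle)_+,&k\text{ first in its block},\\(\langle b_{k-1}-a_k,x\rangle-2\tau)_+,&\text{otherwise}.\end{cases}$$
With $\psi=(\psi_1,\dots,\psi_J)$, let $h$ be the indicator of
$$C:=\{x\in B(0,2):\ \|\psi(x)\|\le3r(1-\langle a_0,x\rangle)\},$$
and let
$$f:=\max\{1-\langle a_0,\cdot\rangle,\ f_1,\dots,f_m\},\qquad f_j:=\frac c{\sqrt{2q}}\sum_{k\in I_j}\varphi_k-(j-1)\zeta.$$

Each block is a chain whose links belong alternately to $f$ and to $C$. The restriction on oracle calls will force a method to finish one block before it can see the next.

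Let $f^{(k)}$ be obtained from $f$ by deleting all blocks after the one containing $k$, and all remaining $\varphi_l$ with $l>k$. Then $f^{(k)}\le f$ and $f^{(J)}=f$. Moreover, $f^{(k)}$ involves only the vectors preceding $b_k$. Call $x$ *$k$-blind* if $|\langle v,x\rangle|\le\tau$ for every $v\in\{b_k,a_{k+1},b_{k+1},\dots,b_J\}$.

**Lemma 6.** *(i) This instance satisfies Assumption 1, and $F_*\le0$.*

*(ii) If $x\in D$ is $k$-blind, then $f^{(k)}(x)\ge f(x)-\sigma$.*

*(iii) If $x\in C$ is $J$-blind, then $f(x)>2\varepsilon$.*

**Proof.** (i) The vectors defining the $\varphi_k$ in one block are orthogonal and have norm at most $\sqrt2$. Thus $f$ and all $f^{(k)}$ are convex and $1$-Lipschitz. Likewise, $\psi$ is $\sqrt2$-Lipschitz. The set $C$ is compact and convex, and it contains $B(0,r)$ because $\sqrt2\,r\le3r(1-r)$. By (11), $2J\xi^2\le1$. Hence $a_0+\xi\sum_{k=1}^J(a_k+b_k)$ belongs to $C$, and $f$ vanishes there.

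For the other parts, suppose $|\langle b_{jq},x\rangle|\le\tau$. Telescoping gives $\sum_{k\in I_j}(\varphi_k+\psi_k)(x)\ge\xi-4q\tau$. Since $\sum_{k\in I_j}\psi_k\le\sqrt q\,\|\psi\|$, it follows that
$$f_j(x)\ge4\varepsilon-(j-1)\zeta-\frac c{\sqrt2}\|\psi(x)\|-3\sqrt q\,\tau.\tag{12}$$

(ii) Let $k\in I_j$. The terms deleted from $f_j$ vanish at $x$, which settles the case $j=m$. For $j'>j$, only the first term of block $j'$ can be nonzero, so
$$f_{j'}(x)\le4\varepsilon+\tau-j\zeta\le4\varepsilon.$$
If $1-\langle a_0,x\rangle\ge4\varepsilon$, then $f^{(k)}(x)=f(x)$. Otherwise, comparison with a point of $C$ within distance $\rho$ gives
$$\|\psi(x)\|\le3r(4\varepsilon+\rho)+\sqrt2\rho\le24\varepsilon\omega.$$
By (11) and (12),
$$f_{j'}(x)-f_j(x)\le17c\varepsilon\omega+4\sqrt q\,\tau-\zeta\le\frac{\zeta+\sigma}2+\frac\zeta2-\zeta\le\sigma.$$

(iii) We may assume $1-\langle a_0,x\rangle\le2\varepsilon$. Then $\|\psi(x)\|\le3\varepsilon$, and (12) gives $f_m(x)\ge4\varepsilon-m\zeta-3c\varepsilon>2\varepsilon$. $\square$

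For $x\in D$, let $k(x)$ be the least $k$ with $f^{(k)}(x)\ge f(x)-\sigma$. The oracle returns the value and the least-norm subgradient of $f^{(k(x))}$ at $x$. It satisfies (3), has no memory, and is exact when $\sigma=0$.

**Lemma 7.** *Fix $N$. For all sufficiently large $n$, every method with at most $N$ oracle calls and fewer than $J$ proximal steps succeeds with probability less than $1/2$ on some instance of this family.*

**Proof.** Fix $a_0$, and draw the other vectors as a uniformly random orthonormal system in $a_0^\perp$. By averaging over the method's randomness, it suffices to bound the success probability of every deterministic method by $1/4$.

The *label* of a call at $x$ records whether $x\in D$ and, if so, $k(x)$ and whether $x\in C$. There are at most $2J+1$ labels. For each fixed sequence of $N$ labels, define a simulated run with the same budgets as follows.

- Oracle calls are answered according to their prescribed labels. If a call made after exactly $k-1$ proximal steps has a prescribed index larger than $k$, the simulation stops.
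- The $k$th proximal step, which is a projection, is answered by projecting onto the set $C^{(k)}\supseteq C$ obtained by deleting all $\psi_l$ with $l>k$.

In a simulation, a query made after exactly $k-1$ proximal steps depends only on the vectors preceding $b_k$. The result of the $k$th projection depends only on the vectors up to $b_k$. The output depends only on the vectors preceding $b_J$. In each case, call the remaining vectors *hidden* from the point.

Given the vectors that are not hidden, each hidden vector $v$ is uniform on the unit sphere of a subspace of dimension at least $n-2J$. For a point of norm at most $2+\rho$, the spherical cap estimate [18] gives
$$\Pr\{|\langle v,x\rangle|>\tau\}\le2\exp\Big(-\frac{(n-2J)\tau^2}{2(2+\rho)^2}\Big).$$
Over all simulations there are at most $2J(N+J)(2J+1)^N$ pairs of a point and a hidden vector. For large $n$, therefore, the following event has probability at least $3/4$: in every simulation, all these points of norm at most $2+\rho$ satisfy $|\langle v,x\rangle|\le\tau$ for all their hidden vectors.

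On this event, the actual run equals the simulation with its own label sequence. This follows by induction. A query in $D$ made after $k-1$ proximal steps is $k$-blind, so $k(x)\le k$ by Lemma 6(ii). The projection onto $C^{(k)}$ satisfies $\psi_l=0$ for all $l>k$, so it lies in $C$ and equals the projection onto $C$.

The output is thus either outside $C$ or $J$-blind. By Lemma 6(i) and (iii), its error exceeds $2\varepsilon\ge\sigma+\varepsilon$. $\square$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge640$, $0\le r\le R/4$, $0\le\rho<\infty$ and $0\le\sigma\le\varepsilon$. Fix $N$, and let $n$ be sufficiently large in terms of $N$ and these parameters. Suppose that a black-box method uses at most $N$ oracle calls and $P$ proximal steps, and succeeds with probability at least $1/2$ on every instance satisfying Assumption 1 and (3). Then*
$$P\ge c_0\mathcal P\qquad\text{and}\qquad N\ge c_0K^2.$$
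*This holds even if $h$ is restricted to indicators of compact convex sets.*

**Proof.** By Lemma 7, $P\ge mq$ for each choice satisfying (11). Put $K'=K/640\ge1$.

First take
$$c=\frac1{40},\qquad m=\max\big\{1,\lfloor\min\{K'^2,1/\omega\}\rfloor\big\},\qquad q=\lfloor K'/\sqrt m\rfloor,$$
with $1/0=+\infty$. Then (11) holds and $mq\ge K'\sqrt m/2$. Hence
$$P\ge\max\Big\{1,\ \frac{K'}2,\ \frac13\min\Big\{K'^2,\frac{K'}{\sqrt\omega}\Big\}\Big\}.$$
This proves the first bound if $\sigma=0$ or $\omega=0$.

Otherwise put $\mu=\min\{1,\sigma/(\varepsilon\omega)\}$, and take $c=\mu/40$, $q=1$ and $m=\lfloor(\mu K')^2\rfloor$. If $m\ge1$, then (11) holds. Together with $P\ge1$, this gives $P\ge(\mu K')^2/2$ in all cases. The first bound now follows from
$$\mathcal P\le K+\min\{K^2,K/\sqrt\omega\}+(\mu K)^2.$$

The second bound is classical [12], and we recall the argument. Let $C=B(0,2)$, $J=\lfloor K^2/64\rfloor$ and $\tau=\varepsilon/(2J+1)$. For random orthonormal $a_1,\dots,a_J$, take
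$$f(x)=\max_{k\le J}\{-\langle a_k,x\rangle-2k\tau\},$$
with the exact oracle that returns the first active piece. Then $F_*\le-J^{-1/2}\le-4\varepsilon$.

Suppose $N<J$, and simulate the $k$th answer using only the first $k$ pieces. This answer is correct whenever $|\langle a_l,x\rangle|\le\tau$ for all $l\ge k$. By the cap estimate, for large $n$ the following holds with probability at least $3/4$: all simulated answers are correct, and the output either lies outside $C$ or satisfies $|\langle a_J,\hat x\rangle|\le\tau$. Then $F(\hat x)\ge-\varepsilon$, and the method fails. Thus $N\ge J$. $\square$

## 6. Conclusions

For Lipschitz problems of the form (1) with known constants, Theorems 1 and 2 determine the dimension-independent numbers of oracle calls and proximal steps, in the range $\sigma\le\varepsilon$, $r\le R/4$ and $K\ge640$. One method attains both optimal orders.

When the oracle is confined to $\operatorname{dom}h$ and no interior ball is known, the number of proximal steps must be of the same order $K^2$ as the number of oracle calls. When $r/R$ is a positive constant, $O(K)$ proximal steps suffice exactly when $\sigma=O(\varepsilon/\sqrt K)$. The absolute constants have not been optimized, and we have not tested the method numerically.
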